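# The $K$-Receiver Degraded Broadcast Channel with Confidential Messages: A Single-Letter Region with One Receiver Incomparable to the Wiretapper, and Uncomputability with Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choo and Wong gave the secrecy capacity region of the discrete memoryless $K$-receiver degraded broadcast channel (BC) when the wiretapper is degraded with respect to the weakest receiver. We show how far this assumption can be relaxed. If all receivers but at most one are comparable with the wiretapper in the less noisy order, superposition coding is optimal and the region has a computable single-letter form. If two receivers may be incomparable, then for each $K\ge2$ no algorithm approximates the region of every finite channel with rational transition probabilities, to within any fixed additive constant. This holds although the receivers remain physically degraded. For degraded receivers and an arbitrary wiretapper, we also prove a strong converse whenever the error probability and the total variation leakage sum to less than one.

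## I. Introduction

A transmitter that serves several users may know how their channels are ordered, but it has no control over the position of a wiretapper. For a single receiver this causes no difficulty. Wyner [1] found the secrecy capacity with a degraded wiretapper, and Csiszár and Körner [2] removed the degradedness at the cost of one auxiliary random variable.

For a degraded BC, the known results place the wiretapper in a special position. Choo and Wong [3] gave the secrecy capacity region for the chain $X\to Y_1\to\cdots\to Y_K\to Z$, and Bagherikaram *et al.* [4] treated $K=2$. Ekrem and Ulukus [5] independently obtained the region for any $K$ under the weaker assumption that every receiver is less noisy than the wiretapper. Benammar and Piantanida [6] solved several two-receiver classes. These include deterministic receivers with an arbitrary wiretapper, and less noisy receivers with a wiretapper degraded with respect to the stronger one.

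More recent work concerns the limits of single-letter formulas. Huang *et al.* [7] showed that Marton's inner bound is not tight for the general BC. Uncomputability has been reported for quantum capacity [8] and for Gaussian networks [9]; the latter paper also surveys such results for relay and interference channels. None of these is used here. Our setting differs from theirs in that the receivers are degraded, so the region without secrecy and the secrecy capacity of each single receiver are both given by classical single-letter formulas.

In this paper, we extend the theorem of [3] to all degraded BCs in which at most one receiver is incomparable with the wiretapper. We then prove our main result: with two incomparable receivers, the region cannot be computed. Thus the step from [1] to [2] has no computable counterpart for the degraded BC. In particular, the two-receiver formula does not extend to arbitrary wiretappers, contrary to a remark in [4].

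The single-letter converse uses auxiliary random variables of the kind found in [2], [5]. The strong converse is known for $K=1$ [10], [11]. Our proof for general $K$ combines a change of measure, as in [11], with concentration of information densities, as in [12]. The uncomputability proof starts from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [13], [14]. Its main step is a second-order expansion of a weighted sum rate that is uniform in the block length. That step uses the principle that a Poincaré inequality speeds up convergence to the Gaussian law, for which see [15], [16].

Section II describes the model. Section III states the results and proves achievability. Section IV contains the converse, Section V proves uncomputability, and Section VI concludes.

## II. Channel Model

Boldface denotes a sequence of length $n$, with $\mathbf X^i=(X_1,\dots,X_i)$ and $\tilde{\mathbf X}^i=(X_i,\dots,X_n)$. Logarithms are natural, $h_2$ is the binary entropy, and $|\cdot|$ is the Euclidean norm of a vector. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm.

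The channel $p(y_1,\dots,y_K,z|x)$ is memoryless and has finite alphabets. The receivers are degraded,

$$X\to Y_1\to\cdots\to Y_K, \tag{1}$$

and the wiretapper's output $Z$ is arbitrary. An output $Y$ is *less noisy* than $Z$ if $I(U;Y)\ge I(U;Z)$ whenever $U\to X\to(Y,Z)$. It is *more capable* than $Z$ if $I(X;Y)\ge I(X;Z)$ for every input law. Receiver $k$ is *incomparable* if neither of $Y_k$ and $Z$ is less noisy than the other.

A code has independent uniform messages $W_k\in\mathcal W_k$ with $|\mathcal W_k|=\lceil e^{nR_k}\rceil$, a stochastic encoder from $W=(W_1,\dots,W_K)$ to $\mathbf X$, and decoders $g_k$. Its error probability and leakage are

$$P_e^{(n)}=\Pr\{g_k(\mathbf Y_k)\ne W_k\text{ for some }k\},\qquad \delta^{(n)}=\tfrac12\|P_{W\mathbf Z}-P_WP_{\mathbf Z}\|_1 .$$

We use the sum identity of [2] in the following form. It also applies to outputs with additive Gaussian noise, with differential entropies.

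*Lemma 1:* Let $\mathbf Y,\mathbf Z$ be outputs of a memoryless channel, let $U\to\mathbf X\to(\mathbf Y,\mathbf Z)$, and put $Q_i=(\mathbf Y^{i-1},\tilde{\mathbf Z}^{i+1})$. Then

$$H(\mathbf Y|U)-H(\mathbf Z|U)=\sum_{i=1}^n\big[H(Y_i|U,Q_i)-H(Z_i|U,Q_i)\big]. \tag{2}$$

Consequently, the more capable relation extends to $n$ letters. Likewise, if $\nu,\nu'$ are fixed and $D(P_Y\|\nu)\le D(P_Z\|\nu')+c$ for every input law, with both sides finite, then $D(P_{\mathbf Y}\|\nu^n)\le D(P_{\mathbf Z}\|\nu'^n)+nc$ for every law of $\mathbf X$.

*Proof:* The $i$th summand is $H(\mathbf Y^i,\tilde{\mathbf Z}^{i+1}|U)-H(\mathbf Y^{i-1},\tilde{\mathbf Z}^{i}|U)$, so the sum telescopes. Each of the two hypotheses bounds $H(Y)-H(Z)$ by a linear function of the input law. Apply it conditionally on $Q_i$ and sum over $i$. ■

## III. The Secrecy Capacity Region

The secrecy capacity region $\mathcal C$ is the closure of the set of rate tuples for which there are codes with $P_e^{(n)}\to0$ and $I(W;\mathbf Z)/n\to0$. This is equivalent to the definition in [3]. The region $\mathcal C_{\epsilon,\delta}$ is defined by requiring instead that $P_e^{(n)}\le\epsilon$ and $\delta^{(n)}\le\delta$ for all large $n$.

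For a chain of finite random variables $U_{K+1}\to U_K\to\cdots\to U_1\to\mathbf X$ at the input of $n$ channel uses, put

$$r_k=I(U_k;\mathbf Y_k|U_{k+1})-I(U_k;\mathbf Z|U_{k+1}). \tag{3}$$

Let $\mathcal R_n$ be the set of tuples with $0\le nR_k\le r_k$ for all $k$, for some such chain.

An algorithm *approximates $\mathcal C$ to within $c$* on a class of channels if, given any member with rational transition probabilities, it returns a finite set of rational points at Hausdorff distance at most $c$ from $\mathcal C$. The region is *computable* on the class if one algorithm does this for every rational $c>0$.

*Theorem 1:* Assume (1), and let $\epsilon,\delta>0$ satisfy $\epsilon+\delta<1$.

(a) For every wiretapper, $\mathcal C=\mathcal C_{\epsilon,\delta}=\operatorname{cl}\bigcup_n\mathcal R_n$.

(b) If at most one receiver is incomparable, this region is $\mathcal R_1$. That is, it consists of the tuples satisfying

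$$0\le R_k\le I(U_k;Y_k|U_{k+1})-I(U_k;Z|U_{k+1}),\qquad k=1,\dots,K, \tag{4}$$

for some $U_{K+1}\to\cdots\to U_1\to X$. Auxiliary alphabets of size $(|\mathcal X|+K)^{K+1}$ suffice, and $\mathcal C$ is computable on this class.

*Theorem 2:* Fix $K\ge2$ and $c>0$. No algorithm approximates $\mathcal C$ to within $c$ on the class of finite channels that satisfy (1) and have at most two incomparable receivers. This remains true if, in addition, $Y_k=X$ for $k\le K-2$ and $Y_{K-1}$ is more capable than $Z$.

*Proof:* Achievability in Theorem 1 is shown below, and the rest of Theorem 1 in Section IV. Theorem 2 is proved in Section V. ■

If $Y_K$ is less noisy than $Z$, it is optimal in (4) to take $U_{K+1}$ constant and $U_1=X$. This gives the region of [3]. Part (b) applies as soon as $Y_{K-1}$ is less noisy than $Z$, and Theorem 2 shows that "less noisy" cannot be weakened here to "more capable". The two theorems also classify the points at which the chain (1) may be tapped.

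*Corollary 1:* Fix $K\ge2$ and $0\le j\le K$, and put $Y_0=X$. The region $\mathcal C$ is computable on the class of channels satisfying (1) and $X\to Y_j\to Z$ if and only if $j\ge K-1$.

Theorem 2 concerns algorithms that must handle all finite alphabets. It excludes every formula that can be evaluated effectively. It does not exclude formulas with unbounded auxiliary alphabets, such as Theorem 1(a) or those of the type given in [17].

### *A. Proof of Achievability*

We show that $\mathcal R_1$ is achievable for every wiretapper. Applying this to blocks of channel uses gives $\mathcal R_n$.

1) Removal of idle layers:

Suppose that $U_k$ is replaced by $U_{k+1}$. Then $r_k$ becomes zero. By (1) and the chain rule, the new $r_{k-1}$ is at least the old $r_{k-1}+r_k$, and the other differences do not change. Perform this replacement for $k=K,\dots,1$ whenever the current $r_k$ is not positive. Afterwards each layer is either *idle*, meaning $U_k=U_{k+1}$, or has $r_k>0$. No $r_k$ has decreased by more than the sum of the negative parts of the original $r_1,\dots,r_K$. For a chain that contributes to $\mathcal R_1$, this sum is zero.

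2) Random codebook generation:

For an idle layer put $R_k=R_k'=0$. For any other layer, take $R_k<r_k$ and choose $R_k'$ with

$$I(U_k;Z|U_{k+1})<R_k',\qquad R_k+R_k'<I(U_k;Y_k|U_{k+1}). \tag{5}$$

Draw one i.i.d. word $\mathbf u_{K+1}$. For each word $\mathbf u_{k+1}$, draw words $\mathbf u_k(w_k,w_k')$ independently from $\prod_ip(u_{ki}|u_{k+1,i})$, where $w_k'$ takes $\lceil e^{nR_k'}\rceil$ values.

3) Encoding:

The transmitter chooses each $w_k'$ uniformly, follows the indices from layer $K$ to layer 1, and passes $\mathbf u_1$ through $p(x|u_1)$.

4) Decoding and probability of error:

Receiver $k$ decodes layers $j=K,\dots,k$ in turn by joint typicality. By (1), $I(U_j;Y_k|U_{j+1})\ge I(U_j;Y_j|U_{j+1})$. Hence (5) and the packing lemma [18] show that the expected error probability tends to zero.

### *B. Equivocation Calculation*

We use the conditional soft covering lemma [19, Sec. VII]. Let $\mathbf A$ be i.i.d., and draw $\lceil e^{nR'}\rceil$ words $\mathbf B(j)$ conditionally independently from $p^n(\mathbf b|\mathbf A)$, where $R'>I(B;Z|A)$. Then the expected total variation between $p^n(\mathbf z|\mathbf A)$ and the average of the laws $p^n(\mathbf z|\mathbf A,\mathbf B(j))$ tends to zero.

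Fix $w$, and let $P^{(k)}$ be the average of $p^n(\mathbf z|\mathbf u_k)$ over $w_k',\dots,w_K'$. Then $P^{(1)}=P_{\mathbf Z|W=w}$, while $P^{(K+1)}$ does not depend on $w$. By the lemma, (5) and convexity, $\mathbb E\|P^{(k)}-P^{(k+1)}\|_1\to0$ at a rate independent of $w$. For an idle layer the difference is zero. Thus some sequence of codebooks has $P_e^{(n)}+\delta^{(n)}\to0$. Continuity of entropy gives

$$H(W|\mathbf Z)\ge(1-\delta^{(n)})H(W)-\log2,$$

so the rates lie in both $\mathcal C$ and $\mathcal C_{\epsilon,\delta}$.

## IV. Proof of Converse

### *A. An Arbitrary Wiretapper*

It suffices to find, for each code in the sequence, a law of $(W,\mathbf X)$ under which

$$H(W)=\sum_k\log|\mathcal W_k|-o(n),\qquad H(W_k|\mathbf Y_k)=o(n),\qquad I(W;\mathbf Z)=o(n). \tag{6}$$

Indeed, take $U_k=(W_k,\dots,W_K)$ and $U_{K+1}$ constant. Then (6) gives $nR_k\le r_k+o(n)$ for every $k$. Step 1 of Section III-A makes all the $r_k$ nonnegative at a loss of $o(n)$, so the rates lie in $\operatorname{cl}\bigcup_n\mathcal R_n$.

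For $\mathcal C$, the law of the code satisfies (6) by Fano's inequality. For $\mathcal C_{\epsilon,\delta}$ we modify it.

Replace each output letter, independently with probability $n^{-2}$, by a uniform letter. Call the results $\bar{\mathbf Y}_k$ and $\bar{\mathbf Z}$. The error probability is now at most $\epsilon+K/n$, and the leakage is at most $\delta$. Put

$$\imath_k=\log\frac{P(\bar{\mathbf Y}_k|W_k)}{P(\bar{\mathbf Y}_k)},\qquad \jmath=\log\frac{P(\bar{\mathbf Z}|W)}{P(\bar{\mathbf Z})}.$$

For $a>0$, the probability that receiver $k$ decodes correctly while $\imath_k<\log|\mathcal W_k|-a$ is at most $e^{-a}$. Also $\Pr\{\jmath>a\}\le\delta+e^{-a}$. Hence the inequalities $\jmath\le a$ and $\imath_k\ge\log|\mathcal W_k|-a$, for all $k$, hold together with probability at least $1-\epsilon-\delta-K/n-(K+1)e^{-a}$.

Every modified transition probability is at least a constant times $n^{-2}$. Changing one output letter therefore changes $\imath_k$ or $\jmath$ by $O(\log n)$. Given $(W,\mathbf X)$ the letters are independent, so the Efron–Stein inequality bounds the conditional variances by $O(n\log^2n)$. Take $a=n^{2/3}$. By Chebyshev's inequality, the set $\mathcal S$ of pairs $(w,\mathbf x)$ with

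$$\mathbb E[\imath_k|w,\mathbf x]\ge\log|\mathcal W_k|-2a\ \text{ for all }k,\qquad \mathbb E[\jmath|w,\mathbf x]\le2a$$

has probability at least $(1-\epsilon-\delta)/2$ for large $n$.

Let $P'$ be $P$ conditioned on $\mathcal S$. The channel is unchanged, and every marginal of $P'$ has relative entropy $O(1)$ from the same marginal of $P$. For any pair of variables,

$$I_{P'}(A;B)=\mathbb E_{P'}\log\frac{P_{AB}}{P_AP_B}+D(P'_{AB}\|P_{AB})-D(P'_A\|P_A)-D(P'_B\|P_B).$$

Under $P'$ we therefore have $I(W_k;\bar{\mathbf Y}_k)\ge\log|\mathcal W_k|-o(n)$ and $I(W;\bar{\mathbf Z})=o(n)$, and $H(W)$ is within $O(1)$ of its maximum. Data processing and $H(\mathbf Z|\bar{\mathbf Z})=o(n)$ give (6). This proves Theorem 1(a).

### *B. At Most One Incomparable Receiver*

By (1), there is an index $m$ such that $Y_k$ is less noisy than $Z$ for $k<m$, and $Z$ is less noisy than $Y_k$ for $k>m$.

Consider an $n$-letter chain. Without changing (3), we may let $U_k$ contain $U_{k+1}$ and let $Y_k$ contain $Y_{k+1}$. Let $i$ be an independent uniform time index, write $X,Y_k,Z$ for the letters at time $i$, and put

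$$Q_k=(i,\mathbf Y_k^{i-1},\tilde{\mathbf Z}^{i+1}),\qquad f_k(U)=I(X;Y_k|U)-I(X;Z|U).$$

By (2),

$$r_k/n=f_k(U_{k+1},Q_k)-f_k(U_k,Q_k). \tag{7}$$

Define $\bar U_k=(U_k,Q_k)$ for $k\le m$, and $\bar U_k=(U_{m+1},Q_m)$ for $k>m$. Each $\bar U_{k+1}$ is a function of $\bar U_k$, and $\bar U_1\to X\to(Y_1,\dots,Y_K,Z)$. So these variables form a single-letter chain, with differences $\bar r_k=f_k(\bar U_{k+1})-f_k(\bar U_k)$.

For $k=m$, (7) equals $\bar r_m$. For $k>m$, further conditioning cannot decrease $f_k$, so (7) is at most $0=\bar r_k$. For $k<m$, further conditioning cannot increase $f_k$. Since $(U_{k+1},Q_k)$ determines $\bar U_{k+1}$, (7) is again at most $\bar r_k$. Hence $\mathcal R_n\subseteq\mathcal R_1$.

To bound the alphabets of a single-letter chain, proceed from $k=K+1$ down to $k=1$, with $U_{K+2}$ constant. Keep the kernels below $U_k$ fixed. For each value $u_{k+1}$, Carathéodory's theorem replaces $p(u_k|u_{k+1})$ by a law with at most $|\mathcal X|+K$ atoms. The new law preserves $p(x|u_{k+1})$ and the at most $K$ averages over $u_k$ that enter $r_1,\dots,r_K$. This gives the stated bound and shows that $\mathcal R_1$ is closed.

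Finally, every single-letter chain has $r_k\ge0$ for $k<m$ and $r_k\le0$ for $k>m$. Set all $U_k$ with $k>m$ equal to $U_{m+1}$ if $r_m\ge0$, and equal to $U_m$ otherwise. This replaces each $r_k$ by $\max\{r_k,0\}$. So $\mathcal R_1$ is the union of the boxes $\prod_k[0,\max\{r_k,0\}]$ over all chains with the bounded alphabets. Entropy has an explicit modulus of continuity, so a finite grid of chains approximates this union to any prescribed accuracy. This proves Theorem 1(b).

## V. Proof of Uncomputability

In the channel constructed below, the transmitter sends two sequences. Making either one far from i.i.d. is costly, because one is seen by receiver 1 and the other is partly seen by the wiretapper. Receiver 2 sees a weak mixture of the two and gains from their cross-covariance. The best cross-covariance solves a matrix problem whose size grows with the block length. We first show that this matrix problem is uncomputable.

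### *A. A Matrix Problem*

A *reflection* is a real symmetric orthogonal matrix. A *contraction* is a real matrix of operator norm at most one. A fixed matrix $F$ acts on $\mathbb R^d\otimes\mathbb R^n$ as $F\otimes I_n$. We write $\tau=\frac1n\operatorname{tr}$ and $\|\cdot\|_\tau=\|\cdot\|/\sqrt n$ on such spaces. For symmetric $d\times d$ matrices $F$ and $G$, let

$$\omega(F,G)=\sup_n\ \max_M\ \big[2\tau(FMFM)-\tau(GMGM)\big],$$

where $M$ runs over the reflections of $\mathbb R^d\otimes\mathbb R^n$.

We use $\mathrm{MIP}^*=\mathrm{RE}$ [13] in its synchronous form [14, Theorem 1.1]. From a Turing machine one can compute finitely many rational numbers $c_{xyab}$ such that

$$\sup\sum_{x,y,a,b}c_{xyab}\,\tau(P^x_aP^y_b) \tag{8}$$

equals $1$ if the machine halts and is at most $1/2$ otherwise. The supremum is over all $n$ and all orthogonal projections on $\mathbb C^n$ with $\sum_aP^x_a=I$ for each $x$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, we may take the projections to be real.

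*Lemma 2:* No algorithm approximates $\omega(F,G)$ to a prescribed accuracy for all rational symmetric $F,G$.

*Proof:* We remove constraints by penalties. Suppose that an objective $f$ is Lipschitz for $\|\cdot\|_\tau$, that $g\ge0$, and that every tuple of matrices is within $O(g^{1/4})$ of a tuple with $g=0$. Then

$$0\le\sup(f-wg)-\sup_{g=0}f=O(w^{-1/3}).$$

In each of the four uses below, $g$ is bounded, and all constants are computable and independent of $n$. We also use that, for symmetric $E$, the matrix $\operatorname{sgn}E$ (with $\operatorname{sgn}0=1$) is a nearest reflection to $E$ and commutes with every matrix that commutes with $E$.

1) Allow arbitrary projections in (8), with $g=\sum_x\|\sum_aP_a^x-I\|_\tau^2$. The rounding is standard [20]. Fix $x$, number the answers $a=1,2,\dots$, and put $\Pi=\sum_aP_a$ and $E=\sum_aaP_a$. Then

$$\sum_{a\ne b}\|P_aP_b\|_\tau^2=\tau(\Pi^2-\Pi)=O(g^{1/2}),$$

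so $\|(E-aI)P_a\|_\tau=O(g^{1/4})$. Assign each eigenvalue of $E$ to a nearest answer, and let $Q_a$ be the resulting spectral projections. They sum to $I$, and $\|(I-Q_a)P_a\|_\tau\le2\|(E-aI)P_a\|_\tau$. Hence $Q_a$, $Q_a\Pi$, $Q_aP_a$ and $P_a$ are within $O(g^{1/4})$ of one another.

Substituting $2P-I$ for each projection and relabelling, we have reduced (8) to maximizing

$$c_0+\sum_ac_a\tau(N_a)+\sum_{a<b}c_{ab}\tau(N_aN_b) \tag{9}$$

over $n\times n$ reflections $N_a$.

2) Introduce an $n\times n$ reflection $N_0$ and $2n\times2n$ reflections $N_a'$. Replace $\tau(N_a)$ in (9) by $\tau(N_0N_a)$, and use

$$g=\sum_a\|N_a'-E_a\|_\tau^2,\qquad E_a=\frac15\begin{pmatrix}3N_0&4N_a\\4N_a&-3N_0\end{pmatrix}.$$

The matrix $E_a^2-I$ has zero diagonal blocks, and its off-diagonal blocks are $\pm\frac{12}{25}[N_0,N_a]$. So $\|[N_0,N_a]\|_\tau=O(g^{1/2})$. Replace $N_a$ by $\operatorname{sgn}(N_a+N_0N_aN_0)$, which commutes with $N_0$, and replace $N_a'$ by the new $E_a$. This moves the tuple by $O(g^{1/2})$ and makes $g=0$.

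When $g=0$, the matrices $N_0N_a$ are reflections at which (9) equals the new objective. Conversely, we may take $N_0=I$. So the constrained supremum is unchanged.

The penalized objective is a constant plus a linear combination of terms $\tau(NEN'E^{\mathsf T})$, where $N,N'$ are distinct variables and $E$ is a fixed matrix. For the cross terms of $g$, use $E=(1,0)$, $(0,1)$ and $(1,1)$.

3) The penalty $\|N'+N''\|_\tau^2=\text{const}+2\tau(N'N'')$ forces a new reflection $N''$ to equal $-N'$. In each term from Step 2, replace $N'$ by the end of a fresh chain of one or two such negations, chosen to make the coefficient negative.

All coefficients are now negative, and each pair of variables occurs in at most one term. Let $M$ be the direct sum of the variables. For a term $-c\,\tau(NEN'E^{\mathsf T})$, put $\sqrt{c/2}\,E$ in the corresponding block of $G$, and its transpose in the opposite block. All other blocks of $G$ are zero. Up to a constant, the objective is $-\tau(GMGM)$, maximized over block diagonal reflections.

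4) Let $F_0$ equal $jI$ on the $j$th block. For an arbitrary reflection $M$, put

$$g=\|[F_0,M]\|_\tau^2=2\tau(F_0^2)-2\tau(F_0MF_0M).$$

The off-diagonal part of $M$ has norm at most $g^{1/2}$, so $M$ is within $2g^{1/2}$ of the sign of its block diagonal part. With $F$ a large integer multiple of $F_0$, the penalized supremum is $\omega(F,G)$ minus a known constant. Rounding $G$ to a rational matrix changes $\omega$ by a controlled amount.

An algorithm for $\omega$ would therefore approximate (8) and decide the halting problem. ■

The channel will produce a different expression. For symmetric $d\times d$ matrices $A$ and $B$, put

$$\Psi(M)=\|AMB+BM^{\mathsf T}A\|_\tau^2+3\big(\|B\|_\tau^2-\|MB\|_\tau^2\big).$$

Let $\Gamma^+$ be its supremum over all $n$ and all contractions $M$, and let $\Gamma^-$ be its supremum over all $n$ and all reflections.

*Lemma 3:* Let $A=I+\beta(F+G)$ and $B=I+\beta(F-G)$. For small $\beta>0$,

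$$\Gamma^\pm=\Gamma_0+8\beta^2\omega(F,G)+O(\beta^3),\qquad \Gamma_0=4\tau(A^2+B^2-I)-8\beta^2\tau(G^2).$$

The constant and the range of $\beta$ are computable from $F$ and $G$.

*Proof:* Let $M$ be a contraction with symmetric part $M_s$ and antisymmetric part $M_a$. The matrices $I-M^{\mathsf T}M$ and $I-MM^{\mathsf T}$ are positive semidefinite and have the same value $\iota$ under $\tau$. Writing $A^2=I+(A^2-I)$, and similarly for $B^2$, gives

$$\begin{aligned}4\|AMB\|_\tau^2+3\|B\|_\tau^2-3\|MB\|_\tau^2={}&4\tau(A^2+B^2-I)-(1+O(\beta))\iota\\&+16\beta^2\tau\big((F+G)M(F-G)M^{\mathsf T}\big)+O(\beta^3).\end{aligned}$$

By the parallelogram law, $\Psi(M)$ is this quantity minus the squared norm of

$$AMB-BM^{\mathsf T}A=2M_a+2\beta[G,M_s]+O(\beta\|M_a\|_\tau+\beta^2).$$

Since $2[M_s,M_a]=M^{\mathsf T}M-MM^{\mathsf T}$, the inner product of $M_a$ and $[G,M_s]$ is $O(\iota)$. The squared norm is therefore

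$$(4+O(\beta))\|M_a\|_\tau^2+4\beta^2\|[G,M_s]\|_\tau^2+O(\beta\iota+\beta^3).$$

Let $M_0=\operatorname{sgn}M_s$. Then

$$\|M-M_0\|_\tau^2\le\|M_a\|_\tau^2+\tau(I-M_s^2)=2\|M_a\|_\tau^2+\iota .$$

Replacing $M$ and $M_s$ by $M_0$ in the terms of order $\beta^2$ costs $O(\beta\|M-M_0\|_\tau^2+\beta^3)$. Using $\|[G,M_0]\|_\tau^2=2\tau(G^2)-2\tau(GM_0GM_0)$, we obtain

$$\begin{aligned}\Psi(M)={}&\Gamma_0+8\beta^2\big[2\tau(FM_0FM_0)-\tau(GM_0GM_0)\big]\\&-(1+O(\beta))\iota-(4+O(\beta))\|M_a\|_\tau^2+O(\beta^3).\end{aligned}$$

The terms in $\iota$ and $M_a$ are nonpositive for small $\beta$, and they vanish when $M$ is a reflection. ■

### *B. Construction of the Channel*

Let $K=2$. For $0<\alpha<1$ define

$$\Phi=\sup_n\frac1n\sup_{U,\mathbf X}\Big\{I(U;\mathbf Y_2)-I(U;\mathbf Z)+\alpha\big[I(\mathbf X;\mathbf Y_1|U)-I(\mathbf X;\mathbf Z|U)\big]\Big\}. \tag{10}$$

For a finite channel in which $Y_1$ is more capable than $Z$,

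$$\Phi=\max_{\mathcal C}(\alpha R_1+R_2). \tag{11}$$

To see this, apply Theorem 1(a). By Lemma 1, the choice $U_1=\mathbf X$ is optimal and gives $r_1\ge0$. Conditioning on the best value of $U_3$ shows that the maximum is at most $\Phi$. For the reverse inequality take $U_2=U$. Let $U_3$ be constant if this gives $r_2\ge0$, and let $U_3=U$ otherwise.

Fix rational symmetric $d\times d$ matrices $A,B$ of operator norm at most $1.1$, and a rational $\eta\in(0,1/20)$. Divide the real line into intervals of equal standard Gaussian measure. Their products divide $\mathbb R^d$ into cells, numbered $1,\dots,q$. Let $\varphi(s)$ be the Gaussian conditional mean of cell $s$, and let $u$ be the uniform law on the cells. Take enough intervals that the covariance of $\varphi$ under $u$ lies between $(1-\eta^2)I$ and $I$.

Jensen's inequality gives $\mathbb E_ue^{\langle a,\varphi\rangle}\le e^{|a|^2/2}$. By the variational formula for relative entropy, every law $P$ of a sequence $\mathbf S$ of cells satisfies

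$$|\mathbb E_P\varphi(\mathbf S)|^2\le2D(P\|u^n). \tag{12}$$

Here and below, functions and fixed matrices act letter by letter.

Let $\psi(v)=\eta(e_v-u)\in\mathbb R^q$, where $e_v$ is the $v$th unit vector. For cells $S$ and $V$, put

$$\xi=\begin{pmatrix}\varphi(S)\\ \varphi(V)\\ \psi(V)\end{pmatrix},\qquad \Lambda=\begin{pmatrix}A&B&0\\0&0&I\end{pmatrix},\qquad \zeta=\Lambda\xi .$$

Let $\Sigma_\xi$ be the covariance of $\xi$ under $u\times u$, and let $\Sigma=\Lambda\Sigma_\xi\Lambda^{\mathsf T}$. For small $t>0$ with $t^{1/3}$ rational, set

$$\alpha=\tfrac32t,\qquad \theta=t^{2/3},\qquad p=\frac1{4(q+1)},\qquad \lambda=p\theta .$$

The input is $X=(J,O,S,V)$. Here $J,O\in\mathbb Z_{q+1}$, and $S,V\in\{1,\dots,q\}$ are regarded as nonzero residues. The channel draws, independently, a standard Gaussian vector $N$, a fair bit $b$, and a bit $b'$ with mean $\theta$. With $Y=\sqrt t\,\zeta+N$, the outputs are

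$$Y_2=(J,Y),\qquad Y_1=(Y_2,\,S,\,b,\,O+bV),\qquad Z=\begin{cases}J+b'V&\text{with probability }p,\\ \text{an erasure}&\text{otherwise.}\end{cases} \tag{13}$$

We quantize $Y$ in Section V-E. Condition (1) holds because $Y_2$ is a function of $Y_1$. Also $Y_1$ is more capable than $Z$, however $Y$ is quantized, because

$$I(X;Y_1)\ge H(J)+\tfrac12H(O|J)+\tfrac12H(O+V|J)\ge\tfrac12H(J,V)\ge I(X;Z).$$

From now on, $\lesssim$ and $O(\cdot)$ hide constants that are computable from $(A,B,\eta)$ and do not depend on $t$, $n$ or the input law. The constants in $O_d(\cdot)$ are computable from $d$ alone. "Small $t$" means below a threshold computable from $(A,B,\eta)$.

*Lemma 4:* Let $\Phi_0=(1-p+\alpha)\log(q+1)+ph_2(\theta)+(\alpha+(1-\alpha)\lambda)\log q$. For small $t$, the channel (13) satisfies

$$\Gamma^--O_d(\eta)\le\frac4{t^2}(\Phi-\Phi_0)\le\Gamma^++O_d(\eta).$$

The proof occupies the rest of this subsection and the next two. We begin by eliminating $J$ and $O$.

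Let $\nu=\mathcal N(0,I+t\Sigma)$. For a law $P$ of $(\mathbf S,\mathbf V)$, put $D_S=D(P_{\mathbf S}\|u^n)$. Consider the erasure channel that retains each letter with probability $r$, and let $D_V^{(r)}$ be the relative entropy between its outputs under the inputs $P_{\mathbf V}$ and $u^n$. Put $D_V=D_V^{(\lambda)}$ and

$$f(P)=D(P_{\mathbf Y}\|\nu^n)+\alpha\big[I(\mathbf V;\mathbf Y|\mathbf S)-D_S\big]-(1-\alpha)D_V .$$

Let $\nu_2$ be the product of the uniform law on $\mathbb Z_{q+1}$ and $\nu$. Let $\nu_Z$ be the law of $Z$ under uniform $X$. Put

$$\Xi=D(P_{\mathbf Y_2}\|\nu_2^n)-D(P_{\mathbf Z}\|\nu_Z^n).$$

Adjoining $\mathbf J$ to $U$ increases the expression in braces in (10) by $(1-\alpha)H(\mathbf J|U,\mathbf Z)\ge0$. We may thus assume that $U$ determines $\mathbf J$. Given $U$, the wiretapper sees $\mathbf V$ through an erasure channel with retention probability $\lambda$. Conditionally on each value of $U$, therefore,

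$$\begin{aligned}D(P_{\mathbf Y_2}\|\nu_2^n)&=n\log(q+1)+D(P_{\mathbf Y}\|\nu^n),\\ D(P_{\mathbf Z}\|\nu_Z^n)&=n\big[p\log(q+1)-ph_2(\theta)-\lambda\log q\big]+D_V,\\ I(\mathbf X;\mathbf Z)&=n\lambda\log q-D_V,\\ I(\mathbf X;\mathbf Y_1)&\le n\log q-D_S+I(\mathbf V;\mathbf Y|\mathbf S)+n\log(q+1).\end{aligned}$$

It follows that the expression in braces is at most

$$n\Phi_0+\mathbb E f(P_{\mathbf S\mathbf V|U})-\Xi, \tag{14}$$

with equality when $\mathbf O$ is uniform and independent of $(U,\mathbf S,\mathbf V)$.

We claim that $\Xi\ge0$. By Lemma 1 it suffices to check one letter. Let $u'$ be uniform on $\mathbb Z_{q+1}$. The $\ell_1$ distance from the law of $J+b'V$ to $u'$ is at most $\|P_J-u'\|_1+\theta\,\mathbb E\|P_{V|J}-u\|_1$. The bound $D\le\chi^2$, the choice of $p$ and Pinsker's inequality give

$$D(P_Z\|\nu_Z)\le D(P_J\|u')+\tfrac12q\theta^2\,\mathbb E|P_{V|J}-u|^2 .$$

If a law $Q$ has mean $\mu$ and covariance $C$, the maximum entropy property of the Gaussian gives

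$$D\big(Q\|\mathcal N(0,C_0)\big)\ge\tfrac12\mu^{\mathsf T}C_0^{-1}\mu+\tfrac12\sum_j(\sigma_j-1-\log\sigma_j), \tag{15}$$

where the $\sigma_j$ are the eigenvalues of $C_0^{-1}C$. Given $J$, the last $q$ coordinates of $Y$ have mean $\sqrt t\,\eta(P_{V|J}-u)$. Since $I+t\Sigma\preceq2I$,

$$D(P_{Y_2}\|\nu_2)\ge D(P_J\|u')+\tfrac14t\eta^2\,\mathbb E|P_{V|J}-u|^2 .$$

As $\theta^2=t^{4/3}$, the claim holds for small $t$.

### *C. The Lower Bound in Lemma 4*

We first record an estimate used in both bounds. Let $\gamma$ denote the standard Gaussian law in any dimension. Let $a$ be a vector-valued function on a finite set, with mean zero and covariance $\Sigma_a$ under a law $\pi$. For any law $\pi'$ on that set, let $\pi'_r$ be the law of $\sqrt r\,a+N$. For small $r$,

$$D\big(\pi'_r\|\mathcal N(0,I+r\Sigma_a)\big)\lesssim r\|\pi'-\pi\|_1^2+r^3,\qquad D(\pi'_r\|\gamma)\lesssim r\|\pi'-\pi\|_1^2+r^2. \tag{16}$$

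The constants depend only on the dimension and on $\max|a|$.

Indeed, the squared $L^2(\gamma)$ distance between the $\gamma$-densities of $\sqrt r\,a+N$ and $\sqrt r\,a'+N$ equals

$$\sum_{j\ge1}\frac{r^j}{j!}\big|\mathbb Ea^{\otimes j}-\mathbb Ea'^{\otimes j}\big|^2 .$$

Take $a'\sim\mathcal N(0,\Sigma_a)$ or $a'=0$. Under $\pi$, the first two moments agree in the former case, and the first moment agrees in the latter. The remaining terms are bounded by a geometric series. The $\gamma$-density of $\mathcal N(0,I+r\Sigma_a)$ is at least $\det(I+r\Sigma_a)^{-1/2}$, so $D\le\chi^2$ gives (16).

Now let $M$ be a reflection of $\mathbb R^d\otimes\mathbb R^m$. Draw a standard Gaussian vector $g$ in this space and a fair sign. Form a block of $m$ letters by taking the $V$'s to be the cells of $g$ and the $S$'s to be the cells of $\pm Mg$. Concatenate $\ell$ independent blocks and permute the $n=\ell m$ positions uniformly. Take $\mathbf J$ and $\mathbf O$ uniform and independent of everything else. Let $U$ consist of $\mathbf J$, the signs and the permutation.

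Given $U$, each of $\mathbf S$ and $\mathbf V$ is i.i.d. uniform. Hence $D_S=D_V=0$, and the covariance of $\boldsymbol\xi$ has bounded operator norm. The quantization errors have covariance at most $\eta^2I$. So within each block, the cross-covariance of $\varphi(\mathbf S)$ and $\varphi(\mathbf V)$ is within $2\eta$ of $\pm M$ in operator norm. The covariance blocks that involve $\psi$ have Frobenius norm $O_d(\eta\sqrt n)$. By (15),

$$f(P_{\mathbf S\mathbf V|U})\ge D(P_{\mathbf Y|U}\|\nu^n)\ge\frac{nt^2}4\big(\Psi(M)-O_d(\eta)\big)-O(nt^3).$$

It remains to bound $\Xi$. Without conditioning on $U$, all letters $(S_i,V_i)$ have the same law $\pi$. Because of the random sign, $\xi$ has mean zero and covariance $\Sigma_\xi$ under $\pi$. The sequence is uniform on each type class, and its type tends to $\pi$ in probability as $\ell\to\infty$. Hence its entropy is $nH(\pi)-o(n)$, that is, $D(P_{\mathbf S\mathbf V}\|\pi^n)=o(n)$. Let $\pi_Y$ be the law of $Y$ under $\pi$. Data processing and (16) give

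$$\Xi\le D(P_{\mathbf Y}\|\nu^n)=D(P_{\mathbf Y}\|\pi_Y^n)+nD(\pi_Y\|\nu)\le o(n)+O(nt^3).$$

Substitute in (14) and let $\ell\to\infty$. The remaining constants do not depend on $m$ or $M$, so the lower bound follows.

### *D. The Upper Bound in Lemma 4*

By (14) and $\Xi\ge0$, it suffices to show that, for every $n$ and $P$,

$$f(P)\le\frac{nt^2}4\big(\Gamma^++O_d(\eta)\big). \tag{17}$$

Put

$$T=t^{9/10},\qquad \kappa=t^{1/4},\qquad \rho=4t/T,\qquad \Delta=D_S+D_V/\lambda .$$

For the analysis, introduce a stronger observation $\mathbf Y'=\sqrt T\,\boldsymbol\xi+\mathbf N'$, with standard Gaussian noise. Let $\mathbf Y'_S$ be the part that observes $\varphi(\mathbf S)$, and $\mathbf Y'_V$ the part that observes $(\varphi(\mathbf V),\psi(\mathbf V))$. Let $\nu_S,\nu_V$ be the corresponding marginals of $\mathcal N(0,I+T\Sigma_\xi)$.

1) Bounds valid for every $P$:

By the chain rule, $D_V^{(r)}/r$ is the sum over $i$ of the expected relative entropy, with respect to $u$, of the law of $V_i$ given the retained earlier letters. By convexity it is nondecreasing in $r$. By Pinsker's inequality, the first term in either bound of (16), with $\pi=u$, is at most the output relative entropy of an erasure channel with retention probability $O(r)$. Since $T/\lambda\to0$, Lemma 1 gives

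$$D(P_{\mathbf Y'_S}\|\nu_S^n)\lesssim TD_S+nT^3,\qquad D(P_{\mathbf Y'_V}\|\nu_V^n)\lesssim TD_V/\lambda+nT^3. \tag{18}$$

The same bounds hold with reference $\gamma$ and with $T^2$ in place of $T^3$. Apply the bound for $\mathbf Y'_S$ conditionally on $\mathbf Y'_V$. This replaces $D_S$ by $D_S+I(\mathbf S;\mathbf Y'_V)\le D_S+O(nT)$. Hence

$$D(P_{\mathbf Y'}\|\gamma)\lesssim T\Delta+nT^2. \tag{19}$$

For a bounded random vector $a$, the I-MMSE relation [21] can be written as

$$D(P_{\sqrt s\,a+N}\|\gamma)=\frac12\int_0^s\mathbb E\big|\mathbb E[a\,|\,\sqrt r\,a+N]\big|^2\,dr. \tag{20}$$

The integrand is nondecreasing in $r$. Using (19) with $2T$ in place of $T$, we obtain

$$\mathbb E\big|\mathbb E[\boldsymbol\xi|\mathbf Y']\big|^2\lesssim\Delta+nT. \tag{21}$$

2) A Poincaré inequality at the maximizer:

For small $t$, $f$ is bounded above by

$$\tilde f(P)=D(P_{\mathbf Y}\|\nu^n)+\alpha\big[I(\mathbf V;\mathbf Y|\mathbf S)-D_S\big]-\kappa D_V+2(\alpha+\kappa)D(P_{\mathbf Y'}\|\gamma).$$

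From now on, let $P$ maximize this continuous function. The term in square brackets equals $I(\mathbf S,\mathbf V;\mathbf S,\mathbf Y)-n\log q$. So for any representation of $P$ as a mixture of laws $P_\Omega$,

$$\begin{aligned}0&\ge\mathbb E\tilde f(P_\Omega)-\tilde f(P)\\&\ge I(\Omega;\mathbf Y)-\alpha I(\Omega;\mathbf S,\mathbf Y)-\kappa I(\Omega;\mathbf V)+2(\alpha+\kappa)I(\Omega;\mathbf Y').\end{aligned}$$

By data processing, $I(\Omega;\mathbf Y')\le\frac12I(\Omega;\mathbf S,\mathbf V)$.

As in [22], apply this to the equal mixture of the laws $(1\pm\varepsilon a)P$, where $a(\mathbf S,\mathbf V)$ has mean zero, and let $\varepsilon\to0$. This gives $\operatorname{Var}\mathbb E[a|\mathbf Y']\le\frac12\operatorname{Var}a$. The adjoint operator has the same norm, so $\operatorname{Var}\mathbb E[h(\mathbf Y')|\mathbf S,\mathbf V]\le\frac12\operatorname{Var}h(\mathbf Y')$.

The Gaussian Poincaré inequality bounds the expected conditional variance of $h(\mathbf Y')$ by $\mathbb E|\nabla h|^2$. Therefore, for smooth $h$ of polynomial growth,

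$$\operatorname{Var}h(\mathbf Y')\le2\,\mathbb E|\nabla h(\mathbf Y')|^2. \tag{22}$$

Let $C$ be the covariance of $\boldsymbol\xi$. Taking $h$ linear gives $TC\preceq I$.

Let $\mu_S,\mu_V$ be the means of the two parts of $\boldsymbol\xi$. Let $\vartheta^2$ be the sum of the squared Frobenius norms of the two corresponding diagonal blocks of $C-\Sigma_\xi$. Apply (15) to (18). The eigenvalues $\sigma_j$ lie in $[1/2,2]$, where $\sigma-1-\log\sigma\ge(\sigma-1)^2/8$. Thus

$$\vartheta^2\lesssim\Delta/T+nT,\qquad|\mu_V|^2\lesssim D_V/\lambda+nT^2. \tag{23}$$

3) The posterior mean is nearly affine:

Fix $r\in(0,t]$ and put $L=\sqrt{r/T}\,\Lambda$, so that $\|L\|_{\rm op}^2\le\rho$. Put $E=(I-LL^{\mathsf T})^{1/2}$. The observation of $\boldsymbol\zeta$ at signal-to-noise ratio $r$ can be realized as

$$\mathbf Y^{(r)}=L\mathbf Y'+E\mathbf N,$$

with fresh standard Gaussian noise $\mathbf N$.

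Let $g(\mathbf Y^{(r)})$ be one coordinate of the difference between $\mathbb E[\boldsymbol\zeta|\mathbf Y^{(r)}]$ and the best affine estimate of $\boldsymbol\zeta$. It is smooth, has at most linear growth, and is orthogonal to all affine functions of $\mathbf Y^{(r)}$. Put $h(\mathbf Y')=\mathbb E[g|\mathbf Y']$, which has mean zero, and put $\rho'=\rho/(1-\rho)$. Gaussian integration by parts gives

$$\nabla h=L^{\mathsf T}E^{-1}\mathbb E[\mathbf Ng|\mathbf Y'],\qquad \nabla^2h=L^{\mathsf T}E^{-1}\,\mathbb E[(\mathbf N\mathbf N^{\mathsf T}-I)g|\mathbf Y']\,E^{-1}L .$$

Bessel's inequality for the Hermite polynomials of degree two yields $\mathbb E\|\nabla^2h\|^2\le2\rho'^2\,\mathbb Eg^2$.

Orthogonality gives $L\,\mathbb E[h\mathbf Y']+E\,\mathbb E[g\mathbf N]=0$. Hence $\mathbb E\nabla h=-L^{\mathsf T}E^{-2}L\,\mathbb E[h\mathbf Y']$. Since $\operatorname{Cov}\mathbf Y'\preceq2I$, it follows that $|\mathbb E\nabla h|^2\le2\rho'^2\,\mathbb Eh^2$.

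Apply (22) to $h$, and then to each of its partial derivatives:

$$\mathbb Eh^2\le2|\mathbb E\nabla h|^2+4\,\mathbb E\|\nabla^2h\|^2\le4\rho'^2\,\mathbb Eh^2+8\rho'^2\,\mathbb Eg^2 .$$

For $\rho\le1/5$, this gives $\mathbb Eh^2\le17\rho^2\,\mathbb Eg^2$.

Collect all coordinates into vectors $\mathbf g$ and $\mathbf h$. By orthogonality and the chain $\boldsymbol\zeta\to\mathbf Y'\to\mathbf Y^{(r)}$,

$$\mathbb E|\mathbf g|^2=\mathbb E\langle\mathbf g,\boldsymbol\zeta\rangle=\mathbb E\big\langle\mathbf h,\mathbb E[\boldsymbol\zeta|\mathbf Y']\big\rangle .$$

The Cauchy–Schwarz inequality and (21) now give

$$\mathbb E|\mathbf g|^2\lesssim\rho^2(\Delta+nT). \tag{24}$$

4) Second-order expansion:

Let $\mu_\zeta$ and $C_\zeta$ be the mean and covariance of $\boldsymbol\zeta$. The best affine estimate in Step 3 has second moment

$$|\mu_\zeta|^2+r\operatorname{tr}\big(C_\zeta(I+rC_\zeta)^{-1}C_\zeta\big)\le|\mu_\zeta|^2+r\|C_\zeta\|^2 .$$

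By (20) and (24),

$$D(P_{\mathbf Y}\|\gamma)\le\frac t2|\mu_\zeta|^2+\frac{t^2}4\|C_\zeta\|^2+O\big(t\rho^2(\Delta+nT)\big).$$

Changing the reference from $\gamma$ to $\nu^n$ adds

$$\tfrac12\log\det(I+t\Sigma)-\tfrac12\mathbb E\big[\mathbf Y^{\mathsf T}\big(I-(I+t\Sigma)^{-1}\big)\mathbf Y\big]\le\frac{t^2}4\|\Sigma\|^2-\frac{t^2}2\operatorname{tr}(\Sigma C_\zeta)+O(nt^3),$$

where $\Sigma$ stands for $\Sigma\otimes I_n$. Consequently,

$$D(P_{\mathbf Y}\|\nu^n)\le\frac t2|\mu_\zeta|^2+\frac{t^2}4\|C_\zeta-\Sigma\|^2+O\big(t\rho^2(\Delta+nT)+nt^3\big). \tag{25}$$

Next, let $C_{S\zeta}$ be the cross-covariance of $\varphi(\mathbf S)$ and $\boldsymbol\zeta$. Apply (12) conditionally on $\mathbf Y$, compare with the best affine estimate, and use $tC_\zeta\preceq\rho I$:

$$D_S+I(\mathbf S;\mathbf Y)\ge\tfrac12\mathbb E\big|\mathbb E[\varphi(\mathbf S)|\mathbf Y]\big|^2\ge\tfrac12|\mu_S|^2+\frac{t}{2(1+\rho)}\|C_{S\zeta}\|^2 .$$

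The left side is also at least $D_S$. Combine these two bounds with weights $1-\eta$ and $\eta$, and use $I(\mathbf S,\mathbf V;\mathbf Y)\le\frac t2\operatorname{tr}C_\zeta$. For $\rho\le\eta$, we get

$$I(\mathbf V;\mathbf Y|\mathbf S)-D_S\le\frac t2\Big[\operatorname{tr}C_\zeta-(1-2\eta)\|C_{S\zeta}\|^2\Big]-\frac{1-\eta}2|\mu_S|^2-\eta D_S. \tag{26}$$

Since $\|A\|_{\rm op}\le1.1$, we have $|\mu_\zeta|^2\le1.4|\mu_S|^2+O(|\mu_V|^2)$. Also $\alpha(1-\eta)\ge1.4t$. So the terms in $\mu_S$ have a nonpositive sum when (25) and (26) are inserted into $\tilde f$. Together with (19), this gives

$$\tilde f(P)\le\frac{t^2}4\mathcal Q-\alpha\eta D_S-\kappa D_V+O\Big(t|\mu_V|^2+(t\rho^2+\kappa T)(\Delta+nT)+nt^3\Big), \tag{27}$$

where

$$\mathcal Q=\|C_\zeta-\Sigma\|^2+3\Big[\operatorname{tr}C_\zeta-(1-2\eta)\|C_{S\zeta}\|^2\Big].$$

5) Extraction of a contraction:

Write $C=(C_{jl})_{j,l=1}^3$ according to the three components of $\xi$. Since $C\succeq0$, each off-diagonal block has the form $C_{jl}=C_{jj}^{1/2}M_{jl}C_{ll}^{1/2}$ with a contraction $M_{jl}$. Put $M=M_{12}$. For symmetric $E_1,E_2$ and any contraction $M'$,

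$$\|E_1M'E_2\|^2=\operatorname{tr}(E_1^2M'E_2^2M'^{\mathsf T})\le\|E_1^2\|\,\|E_2^2\|. \tag{28}$$

For $j=1,2$, take $E_j=C_{jj}^{1/2}-I$. Both $\|E_j\|$ and $\|E_j^2\|$ are at most $\|C_{jj}-I\|\le\vartheta+\eta^2\sqrt{dn}$. Since $C_{12}-M=E_1M+ME_2+E_1ME_2$, its norm is at most three times this bound.

Also $\|C_{33}\|\le\vartheta+\eta^2\sqrt n$, and (28) gives $\|C_{j3}\|^2\le\|C_{jj}\|\,\|C_{33}\|$. Therefore

$$\left\|C-\begin{pmatrix}I&M&0\\M^{\mathsf T}&I&0\\0&0&0\end{pmatrix}\right\|=O_d\big(\eta\sqrt n+\vartheta/\eta\big).$$

Similarly, $\Sigma_\xi\otimes I_n$ is within $O_d(\eta\sqrt n)$ of $\operatorname{diag}(I,I,0)$.

With these substitutions, and up to zero blocks, $C_\zeta-\Sigma$ becomes $AMB+BM^{\mathsf T}A$ and $C_{S\zeta}$ becomes $A+MB$. The difference $\operatorname{tr}C_\zeta-\|C_{S\zeta}\|^2$ becomes $n(\|B\|_\tau^2-\|MB\|_\tau^2)$. To control the error in the trace, note that the first block of $C_\zeta$ has dimension $dn$ and that $\operatorname{tr}C_{33}\le n\eta^2$. We conclude that

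$$\mathcal Q\le n\Psi(M)+O_d\big(n\eta+\vartheta^2/\eta^3\big).$$

Insert this and (23) into (27), and substitute the values of $T,\rho,\kappa$ and $\lambda$:

$$\begin{aligned}\tilde f(P)\le{}&\frac{nt^2}4\big(\Gamma^++O_d(\eta)\big)-\tfrac32\eta tD_S-t^{1/4}D_V\\&+O\big(t^{11/10}D_S+t^{1/3}D_V+nt^{41/20}\big).\end{aligned}$$

For small $t$, the negative terms absorb the errors in $D_S$ and $D_V$, and the last error is at most $nt^2\eta$. This proves (17), and with it Lemma 4. ■

### *E. Completion of the Proof of Theorem 2*

First we make the channel finite. Let $\hat Y$ be the cell of $Y$ in a finite partition, and let $\hat\gamma$ be the image of $\gamma$. For every input law,

$$I(X;Y|\hat Y)\le\max_x\big[D(P_{Y|x}\|\gamma)-D(P_{\hat Y|x}\|\hat\gamma)\big].$$

The right side is computable, and it tends to zero along an exhausting sequence of finite dyadic partitions. Choose a partition that makes it less than $t^3$. Replacing $Y$ by $\hat Y$ lowers each of $I(U;\mathbf Y_2)$ and $I(\mathbf X;\mathbf Y_1|U)$ by at most $\sum_iI(X_i;Y_i|\hat Y_i)\le nt^3$.

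Next, replace the kernel of $\hat Y$ by a rational kernel within total variation $\varepsilon$. By coupling and Fano's inequality, each mutual information changes by at most $n(h_2(\varepsilon)+\varepsilon\log|\hat{\mathcal Y}|)$. Choose $\varepsilon$ to make this at most $nt^3$.

We have now computed a finite rational channel that satisfies (1) and in which $Y_1$ is more capable than $Z$. Its value of $\Phi$ differs from that of (13) by at most $4t^3$, so Lemma 4 holds for it too.

Suppose that an algorithm approximates $\mathcal C$ to within $c$ on the two-receiver class of Theorem 2. The $\ell$-fold product of a channel in this class has region $\ell\,\mathcal C$, and it belongs to the class by Lemma 1. Thus we can approximate $\mathcal C$, and by (11) also $\Phi$, to any accuracy.

Given rational symmetric $F,G$ and a small rational $\beta$, form $A$ and $B$ as in Lemma 3. Take $\eta=\beta^3$, and then take $t$ small. By Lemmas 3 and 4,

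$$\omega(F,G)=\frac1{8\beta^2}\left[\frac4{t^2}(\Phi-\Phi_0)-\Gamma_0\right]+O(\beta),$$

where the constant is now computable from $F$ and $G$ alone. This contradicts Lemma 2.

For $K>2$, place $K-2$ receivers that observe $X$ at the head of the chain. They are less noisy than $Z$. The projection of the new region onto the last two rates is the two-receiver region. Indeed, the extra messages can be given rate zero, and conversely they can be treated as randomness of the encoder. This completes the proof. ■

The argument of Section IV-B, with $U_1=\mathbf X$, shows that each $\mathcal R_n$ is computable on the two-receiver class of Theorem 2. Hence, for every $n$, some channel in that class has $\mathcal R_n\ne\mathcal C$.

## VI. Conclusion

The secrecy capacity region of the discrete memoryless degraded $K$-receiver BC has a computable single-letter form when at most one receiver is incomparable with the wiretapper. When two may be incomparable, no algorithm approximates it for all finite channels, and superposition coding over a fixed number of letters is not always optimal. In both cases, allowing a constant error probability and a constant total variation leakage with sum less than one does not enlarge the region. The alphabets in our construction grow with the Turing machine being encoded, and we leave open whether the region is computable for fixed alphabet sizes.
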